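\documentclass[12pt]{amsart}
\usepackage[margin = 0.9in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Improving Weighted Least Squares]{When Can Weighted Least Squares Estimates Be Improved?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Gaussian variance mixture with observed variances, the weighted least squares estimate of the mean is Gaussian given the variances. In dimensions one and two it is therefore conditionally admissible, but it need not be admissible. For every mixing distribution, sample size and dimension, we find the largest risk reduction which is possible on a ball with no increase of risk elsewhere. Up to factors depending only on the dimension, it is the maximal decaying solution of an explicit first-order differential equation. This gives a necessary and sufficient condition for admissibility. The condition is strictly weaker than recurrence of Eaton's Markov chain: For lacunary mixing distributions, it is the divergence of a Brjuno-type series. On the line, the relative reduction vanishes as the sample grows if the convergence rate of the estimate is at most exponential, but it can persist for faster rates.
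\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classic results} An estimate is {\it admissible} if no other estimate has risk at most as large for all values of the parameter, and smaller for some value. For $X \sim \mathcal N(\mu, vI_d)$ with known $v$ and squared error, the estimate $X$ of $\mu$ is admissible exactly when $d \le 2$, see \cite{Blyth, HL, Stein56}.

Now let the variance be a random variable $V$, observed together with $X$. A competitor can then accept a loss for some values of $V$ in return for a gain at others. Stein's theorem on location families \cite{Stein59} shows that, for $d = 1$, this does not help if $\E[V^{3/2}] < \infty$. See \cite{JS, Brown66} for dimension two and for other losses. Some condition is needed: Perng \cite{Perng} and Fox \cite{Fox} constructed location families on the line whose best equivariant estimate is inadmissible.

Eaton \cite{Eaton92, Eaton01} found a sufficient condition of a different nature, namely recurrence of an associated Markov chain. For a fixed variance and generalized Bayes estimates with bounded risk, Brown \cite{Brown71} had proved that recurrence of a diffusion is both necessary and sufficient; see \cite{Roshka} for recent work on that criterion. We know of no necessary and sufficient condition in the literature for a random variance with an arbitrary distribution.

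\subsection{Our contribution} We find such a condition, together with the size of the best improvement, in the following model. For $d = 1$, it is the model of Sarantsev \cite{Sarantsev}, except that we do not require densities.

\begin{assumption}
The random variable $W > 0$ and the random vector $Z \in \R^d$ are independent, and $Z$ has mean zero and identity covariance matrix. We observe $n$ independent copies $(X_i, W_i)$ of $(\mu + \sqrt W Z, W)$. Only $\mu \in \R^d$ is unknown.
\label{asmp:basic}
\end{assumption}

The weighted least squares (WLS) estimate and its conditional variance are
$$
\hat\mu_n = V\sum_{i=1}^n\frac{X_i}{W_i},\qquad V = V_n = \Bigl(\sum_{i=1}^n\frac1{W_i}\Bigr)^{-1}.
$$
For Gaussian $Z$, this is also the maximum likelihood estimate. Fix $r \in \{0, 1\}$, and define the risk of an estimate $\delta$ as
$$
R(\delta, \mu) = \E_\mu\left[V^{r-1}|\delta - \mu|^2\right].
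$$
For $r = 1$, this is the mean squared error. For $r = 0$, the error is measured in units of the standard error. In both cases, $R(\hat\mu_n, \mu) = d\,\E[V^r]$.

\begin{assumption}
We have $\E[V^r] < \infty$.
\label{asmp:finite}
\end{assumption}

If this fails, any constant estimate is better than $\hat\mu_n$. Both assumptions are in force throughout.

\begin{definition}
The {\it gain} at radius $k \ge 0$ is
$$
\Gamma(k) = \sup_{\delta}\,\inf_{|\mu| \le k}\left[R(\hat\mu_n, \mu) - R(\delta, \mu)\right],
$$
where the supremum is over all $\delta$ with $R(\delta, \mu) \le R(\hat\mu_n, \mu)$ for every $\mu \in \R^d$.
\end{definition}

By translation invariance, $\hat\mu_n$ is admissible if and only if $\Gamma(0) = 0$.

\subsection{Motivation} It is shown in \cite{Sarantsev} that $\hat\mu_n$ converges faster than $\sqrt n$ when $W$ is strongly concentrated near zero, and that a wide range of rates can be produced by varying the distribution of $W$. The same freedom suggests another question: For which distributions of $W$ is there a uniformly better estimate, and how much better can it be? We shall see that the existence of a better estimate depends only on the tail of $W$ at infinity. The size of the improvement depends also on the tail at zero, which sets the convergence rate.

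\subsection{Overview of our results} Let
\begin{equation}
\label{eq:b}
b(k) = \E\left[V^r\cdot\frac{V}{k^2}\,e^{-V/k^2}\right],\quad k > 0,
\end{equation}
and consider the differential equation
\begin{equation}
\label{eq:ODE}
k\,y'(k) = -d\,\frac{y(k)\,b(k)}{y(k) + b(k)},\qquad y \ge 0.
\end{equation}
Let $Y$ be its largest solution which tends to zero at infinity. Our main result, Theorem~\ref{thm:main}, states that for Gaussian $Z$ the functions $\Gamma$ and $Y$ agree up to factors depending only on $d$. Thus $\hat\mu_n$ is admissible exactly when zero is the only solution of~\eqref{eq:ODE} with $y(\infty) = 0$. No regularity of the distribution of $W$ is needed.

Theorem~\ref{thm:lacunary} evaluates this criterion for lacunary distributions, and shows that it differs from recurrence. Theorem~\ref{thm:rates} relates the gain to the convergence rate. Theorem~\ref{thm:general} is a short complement for non-Gaussian $Z$.

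\subsection{Organization of the article} Section 2 compares our criterion with earlier ones, and lists open questions. Section 3 treats Gaussian $Z$ and states Theorem~\ref{thm:main}. Section 4 treats non-Gaussian $Z$. Section 5 contains applications and examples. Theorem~\ref{thm:main} is proved in Section 6.

\section{Discussion and further research}

\subsection{Criterion choice: recurrence vs differential equation} Define
$$
\nu(\dd v) = v^r\,\PP(V \in \dd v),\qquad \psi(k) = \int\bigl(1 - e^{-v/k^2}\bigr)\,\nu(\dd v).
$$
The measure $\nu$ is finite. For Gaussian $Z$ and $r = 1$, the chain from \cite{Eaton01} is a symmetric random walk with steps $\sqrt{2V^*}Z^*$. Here $V^*$ and $Z^*$ are independent, the law of $V^*$ is proportional to $\nu$, and the density of $Z^*$ is proportional to $|z|^2e^{-|z|^2/2}$. One minus the characteristic function of a step, at frequency $\xi$, is comparable to $\psi(1/|\xi|)$. By the Chung--Fuchs criterion \cite{CF}, the walk is recurrent if and only if
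\begin{equation}
\label{eq:recurrence}
\int_1^\infty\frac{\dd k}{k^{d+1}\psi(k)} = \infty.
\end{equation}
Lemma~\ref{lemma:tests} recovers the sufficiency of~\eqref{eq:recurrence} for admissibility, and for power tails on the line this condition is sharp. But it is not necessary in general, see Example~\ref{ex:transient}.

\subsection{Interpretation of the equation} Informally, $y(k)$ is the average risk reduction over the ball of radius $k$. Two effects limit how fast it can fall. The reduction is nowhere negative, so its integral over the ball, of order $k^dy(k)$, cannot decrease. Also, a change of $y$ at radius $k$ has to be paid for by samples which are sensitive to that length scale, and $b(k)$ measures their contribution. The right-hand side of~\eqref{eq:ODE} is close to the first limit when $y \ll b$, and to the second when $y \gg b$. Finally, $y$ must reach zero at infinity, because $\hat\mu_n$ is minimax.

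\subsection{Further research} We do not find the best constants in Theorem~\ref{thm:main}. We also do not treat one observation with non-Gaussian $Z$. There, we expect the answer to depend on the decay of the characteristic function of $Z$. Another direction is weighted regression, where $V$ becomes a random matrix and Brown's ancillarity paradox \cite{Brown90} is an additional source of improvement.

\section{The Gaussian Case}

Throughout this section, $Z \sim \mathcal N(0, I_d)$.

\subsection{Preliminary remarks} Given $W_1, \ldots, W_n$, we have $\hat\mu_n \sim \mathcal N(\mu, VI_d)$. The likelihood is proportional to $\exp(-|\hat\mu_n - \mu|^2/(2V))$, so the pair $(\hat\mu_n, V)$ is sufficient. The weight $V^{r-1}$ is a function of this pair. By the Rao--Blackwell theorem, it is enough to consider estimates
\begin{equation}
\label{eq:delta}
\delta = \hat\mu_n - \sqrt V\,g_V(\hat\mu_n),
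\end{equation}
where $g_v(x) \in \R^d$ is jointly measurable. Write $\phi_v$ for the density of $\mathcal N(0, vI_d)$, and $P_vf = f * \phi_v$.

\subsection{Computation of the risk} For an estimate~\eqref{eq:delta} with finite risk, let
\begin{align*}
h_v(\mu) &= \E\left[Z\cdot g_v(\mu + \sqrt vZ)\right] = \sqrt v\,\operatorname{div}P_vg_v(\mu),\\
H(\mu) &= \int h_v(\mu)\,\nu(\dd v),\qquad Q(\mu) = \int P_v(|g_v|^2)(\mu)\,\nu(\dd v).
\end{align*}

\begin{lemma}
We have $R(\hat\mu_n, \mu) - R(\delta, \mu) = 2H(\mu) - Q(\mu)$. If this is nonnegative for all $\mu$, then $H$ is nonnegative, bounded and continuous.
\label{lemma:risk}
\end{lemma}

\begin{proof}
Write $\hat\mu_n = \mu + \sqrt VZ$ with $Z$ independent of $V$. The difference of the losses is $V^r(2Z\cdot g - |g|^2)$, where $g = g_V(\hat\mu_n)$. This proves the identity. By the Cauchy--Schwarz inequality,
$$
H^2 \le \E[V^r]\int h_v^2\,\nu(\dd v) \le d\,\E[V^r]\,Q.
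$$
If $Q \le 2H$, it follows that $H \ge 0$ and that $H$, $Q$ and $\int h_v^2\,\nu(\dd v)$ are bounded. For $\nu$-almost every $v$, the function $P_v|g_v|$ is finite at all rational points. For such $v$, the function $h_v$ is continuous, by smoothness of Laplace transforms. The bound in $L^2(\nu)$ gives uniform integrability, so $H$ is continuous too.
\end{proof}

\subsection{The main result} The function $b$ from~\eqref{eq:b} is smooth and positive, and $k^2b(k)$ is increasing. Also, $b \le \psi$, $\psi(\infty) = 0$, and
\begin{equation}
\label{eq:int-b}
\int_k^lb(s)\,\frac{\dd s}s = \frac12\int\bigl(e^{-v/l^2} - e^{-v/k^2}\bigr)\,\nu(\dd v) = \frac{\psi(k) - \psi(l)}2.
\end{equation}

\begin{definition}
A solution $y$ of~\eqref{eq:ODE} on $(0, \infty)$ is {\it decaying} if $y(k) \to 0$ as $k \to \infty$.
\end{definition}

\begin{lemma}
\textsc{(A)} Exactly one solution passes through each point of $(0, \infty)\times[0, \infty)$. A nonzero solution $y$ is positive and decreasing, and $k^dy(k)$ is increasing. Moreover, for $k \le l$,
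\begin{equation}
\label{eq:two}
y(k) - y(l) \le d\int_k^lb(s)\,\frac{\dd s}s,\qquad \left(\frac1{k^dy}\right)' = -\frac{d}{k^{d+1}(y + b)}.
\end{equation}

\textsc{(B)} There is a largest decaying solution $Y$, and $Y \le d\psi/2$.

\textsc{(C)} Let $\tilde b, \tilde Y$ correspond to another finite measure $\tilde\nu$. Suppose $\tilde b(k) \ge c_1b(c_2k)$ for large $k$, where $c_1, c_2 > 0$. If $Y > 0$, then $\tilde Y > 0$.
\label{lemma:ODE}
\end{lemma}

\begin{proof}
\textsc{(A)} The function $yb/(y + b)$ is Lipschitz in $y \ge 0$, and lies between $0$ and $\min(y, b)$. This gives global existence, uniqueness and the inequality. The identity follows by differentiation.

\textsc{(B)} By~\eqref{eq:int-b} and~\eqref{eq:two}, each decaying solution is at most $d\psi/2$. Solutions are ordered and depend continuously on $y(1)$. So the supremum of the decaying solutions is a solution, and it obeys the same bound.

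\textsc{(C)} The function $c_1Y(c_2k)$ solves~\eqref{eq:ODE} with $c_1b(c_2k)$ in place of $b$. Since $yb/(y+b)$ increases in $b$, the solution for $\tilde b$ which agrees with this function at a large $k$ stays below it afterwards.
\end{proof}

Put $Y(0) = Y(0+)$.

\begin{theorem}
Impose Assumptions~\ref{asmp:basic} and~\ref{asmp:finite}, and let $Z \sim \mathcal N(0, I_d)$. There are constants $c_d, C_d > 0$, depending only on $d$, such that
$$
c_d\,Y(k) \le \Gamma(k) \le C_d\,Y(k),\qquad k \ge 0.
$$
In particular, $\hat\mu_n$ is inadmissible if and only if~\eqref{eq:ODE} has a positive decaying solution.
\label{thm:main}
\end{theorem}

The proof is in Section 6. It gives an explicit improved estimate, which differs from $\hat\mu_n$ by at most a constant times the standard error.

\section{The General Case}

For non-Gaussian $Z$, the answer is much simpler. The following is a variant of the theorem of Kagan, Linnik and Rao \cite{KLR} on the sample mean, and we use their characteristic function method. Their theorem needs three observations; small variances let us work with two. The condition on $W$ holds whenever $\E[1/W] = \infty$.

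\begin{theorem}
Let $n \ge 2$, and let $\PP(W \le w) > 0$ for all $w > 0$. If $Z$ is not Gaussian, then some estimate has a constant risk smaller than that of $\hat\mu_n$.
\label{thm:general}
\end{theorem}

\begin{proof}
The statistic $T = \E[\hat\mu_n - \mu \mid X_1 - X_2, W_1, \ldots, W_n]$ does not involve $\mu$. The risk of $\hat\mu_n - T$ is $d\,\E[V^r] - \E[V^{r-1}|T|^2]$. Suppose that $T = 0$ almost surely. Then, for $t \in \R^d$,
$$
\E\left[(\hat\mu_n - \mu)\,e^{it\cdot(X_1 - X_2)} \mid W_1, \ldots, W_n\right] = 0.
$$
Write $\hat\mu_n - \mu = V\sum_jZ_j/\sqrt{W_j}$, with $Z_j$ independent copies of $Z$. The terms with $j \ge 3$ contribute zero. If $\varphi$ is the characteristic function of $Z$, the first two terms give
$$
\sigma_1^{-1}\nabla\varphi(\sigma_1t)\,\varphi(-\sigma_2t) + \sigma_2^{-1}\varphi(\sigma_1t)\,\nabla\varphi(-\sigma_2t) = 0.
$$
By continuity, this holds for all $t$ and all positive $\sigma_1, \sigma_2$ in the support of $\sqrt W$. Let $\sigma_2 \to 0$, and use $\nabla\varphi(s) = -s + o(|s|)$. We obtain $\nabla\varphi(s) = -s\varphi(s)$ for all $s$, so $Z$ is Gaussian.
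\end{proof}

\section{Tails and Convergence Rates}

From now on, $Z$ is again Gaussian.

\subsection{Two tests} For well-behaved tails, there is no need to solve~\eqref{eq:ODE}.

\begin{lemma}
\textsc{(A)} For every $k > 0$,
\begin{equation}
\label{eq:test}
Y(k) \ge \left[d\,k^d\int_k^\infty\frac{\dd s}{s^{d+1}b(s)}\right]^{-1}.
\end{equation}
Hence $\hat\mu_n$ is inadmissible if this integral converges, as it always does for $d \ge 3$.

\textsc{(B)} If~\eqref{eq:recurrence} holds, then $\hat\mu_n$ is admissible.
\label{lemma:tests}
\end{lemma}

\begin{proof}
\textsc{(A)} If $y(k)$ is positive and less than the right-hand side, then the identity in~\eqref{eq:two} shows that $l^dy(l)$ is bounded for $l \ge k$. So $y$ is decaying. For $d \ge 3$, recall that $s^2b(s)$ increases.

\textsc{(B)} If $Y > 0$, the same identity shows that $k^{-d-1}(Y + b)^{-1}$ is integrable at infinity. Now use $Y + b \le (1 + d/2)\psi$.
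\end{proof}

\begin{lemma}
\textsc{(A)} Whether $Y > 0$ is not affected by any of the following changes: multiplying $\nu$ by a positive constant; adding to $\nu$ a finite measure with finite first moment; replacing $V$ by $\tilde V$ with $V/c \le \tilde V \le cV$ for a constant $c$.

\textsc{(B)} If $\hat\mu_n$ is admissible, then so is $\hat\mu_{n+1}$.
\label{lemma:stable}
\end{lemma}

\begin{proof}
\textsc{(A)} Apply Lemma~\ref{lemma:ODE}~\textsc{(C)} in both directions. The second change adds $O(k^{-2}) = O(b(k))$ to $b$. For the third, $\tilde b(k) \ge c^{-r-2}b(k/\sqrt c)$, and symmetrically.

\textsc{(B)} Let $M_n = \min(W_1, \ldots, W_n)$. Since $M_n/n \le V_n \le M_n$, we can replace $V_n$ by $M_n$. Now $M_{n+1}$ equals either $M_n$ or $\min(W_2, \ldots, W_{n+1})$, so its law is at most twice the law of $M_n$. Apply Lemma~\ref{lemma:ODE}~\textsc{(C)} again.
\end{proof}

In particular, admissibility depends only on the tail of $M_n$, and thus of $W$, at infinity.

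\begin{example}
Let $d = 1$ and $\PP(W > w) \sim \mathrm{const}\cdot w^{-\alpha}(\ln w)^\gamma$ as $w \to \infty$, with $\alpha > 0$. Replace $V$ by $M_n$. For large $k$,
$$
b(k) \ge \mathrm{const}\cdot k^{2r}\,\PP(k^2 < M_n \le 2k^2) \ge \mathrm{const}\cdot k^{2(r - n\alpha)}(\ln k)^{n\gamma}.
$$
Also, $\psi(k) \le \E[M_n^r\min(1, M_n/k^2)]$. This is $O(k^{-1}(\ln k)^{n\gamma})$ if $n\alpha = r + 1/2$, and $O(k^{-1})$ if $n\alpha > r + 1/2$. By Lemma~\ref{lemma:tests}, $\hat\mu_n$ is inadmissible exactly when $n\alpha < r + 1/2$, or $n\alpha = r + 1/2$ and $n\gamma > 1$.
\end{example}

\subsection{Lacunary tails} In the next family both tests can fail, and the nonlinearity of~\eqref{eq:ODE} decides the answer. The positions of the atoms do not enter the answer at all.

\begin{theorem}
Let $d = n = 1$. Take sequences with $v_1 > 1$, $v_{j+1} \ge v_j^5$ and $0 < p_{j+1} \le p_j/2$. Let $W$ take the values $v_j$ with probabilities proportional to $p_jv_j^{-r}$. Then $\hat\mu_1$ is inadmissible if and only if
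\begin{equation}
\label{eq:Brjuno}
\sum_{j=1}^\infty2^{-j}\ln\frac1{p_j} < \infty.
\end{equation}
\label{thm:lacunary}
\end{theorem}

This has the form of Brjuno's condition in small divisor problems \cite{Brjuno}. As there, it comes from a quadratic recursion.

\begin{proof}
By Lemma~\ref{lemma:stable}, we may assume that $\nu = \sum_jp_j\delta_{v_j}$ and $\sum_jp_j = 1$. Note that $\ln v_j \ge 5^{j-1}\ln v_1$.

{\it Sufficiency.} Assume~\eqref{eq:Brjuno}, and let $\eta_j = \prod_{i \ge j}(p_i/(4e))^{2^{j-i-1}}$. Then
$$
0 < \eta_j \le \frac{p_j}{4e},\qquad \eta_{j+1} = \frac{4e\eta_j^2}{p_j},\qquad \ln\frac1{\eta_j} = o(2^j).
$$
Hence $k_j = \sqrt{v_j}\,p_j/(2e\eta_j)$ lies in $[\sqrt{v_j}, \sqrt{v_{j+1}}]$ for all $j$ from some $j_0$ on. Take the solution with $y(\sqrt{v_{j_0}}) = \eta_{j_0}$. For $k \ge \sqrt{v_j}$ we have $k^2b(k) \ge p_jv_j/e$. So if $j \ge j_0$ and $y(\sqrt{v_j}) \le \eta_j$, then~\eqref{eq:two} gives
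$$
\frac1{k_jy(k_j)} \ge \frac1{\sqrt{v_j}\,\eta_j} - \frac{ek_j}{p_jv_j} = \frac1{2\sqrt{v_j}\,\eta_j}.
$$
Thus $y(\sqrt{v_{j+1}}) \le y(k_j) \le \eta_{j+1}$. By induction, $y$ is decaying.

{\it Necessity.} Let $y$ be a positive decaying solution. By~\eqref{eq:int-b} and~\eqref{eq:two}, for all $j$, $k > 0$ and $l \in (0, \infty]$,
\begin{equation}
\label{eq:drop}
y(k) - y(l) \le \frac1{2k^2}\sum_{i < j}p_iv_i + \frac12e^{-v_j/l^2}\sum_{i \ge j}p_i.
\end{equation}
(For $k > l$, the left-hand side is negative.) Put
$$
y_j = y(v_j^{1/4}),\qquad \ell_j = \ln\frac1{y_j},\qquad \pi_j = \sum_ip_i\min(1, v_i/v_j) \le 2p_j + v_j^{-4/5}.
$$
Below, $j$ is large. Since $ky(k)$ increases, $y_j \ge y(1)v_j^{-1/4}$. So for $k = v_j^{1/4}$, the first term on the right of~\eqref{eq:drop} is at most $v_j^{-3/10} = o(y_j)$. The choices $l = \infty$ and $l = \sqrt{v_j/\ell_j}$ now give
$$
y_j \le \pi_j,\qquad y\Bigl(\sqrt{v_j/\ell_j}\Bigr) \ge y_j/2.
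$$
Let $k = 2\pi_j\sqrt{\ell_jv_j}/y_j$. This exceeds $\sqrt{v_j/\ell_j}$, so the monotonicity of $ky(k)$ gives $y(k) \ge y_j^2/(4\pi_j\ell_j)$. Next, apply~\eqref{eq:drop} with this $k$, with $l = v_{j+1}^{1/4}$, and with $j + 1$ in place of $j$:
$$
y(k) \le y_{j+1} + \frac{\pi_jv_j}{2k^2} + e^{-\sqrt{v_{j+1}}} \le 2y_{j+1} + \frac{y_j^2}{8\pi_j\ell_j}.
$$
Therefore $y_{j+1} \ge y_j^2/(16\pi_j\ell_j)$, that is,
$$
\ln(1/\pi_j) \le 2\ell_j - \ell_{j+1} + \ln(16\ell_j).
$$
Since $\pi_j \le 1$, we get $\ell_{j+1} \le 3\ell_j$, so $\ln\ell_j = O(j)$. Multiply the last display by $2^{-j}$ and sum. The terms $2^{-j}(2\ell_j - \ell_{j+1})$ telescope, and we find $\sum_j2^{-j}\ln(1/\pi_j) < \infty$. In particular, $v_j^{-4/5} = o(\pi_j)$. So $\pi_j \le 3p_j$ for large $j$, and~\eqref{eq:Brjuno} follows.
\end{proof}

\begin{example}
Take $p_j = \exp(-2^j)$. Then $\hat\mu_1$ is admissible. On $[\sqrt{v_j}, \sqrt{v_{j+1}}]$ we have $\psi \ge \mathrm{const}\cdot p_{j+1}$, so
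$$
\int_{\sqrt{v_1}}^\infty\frac{\dd k}{k^2\psi(k)} \le \mathrm{const}\cdot\sum_j\frac1{\sqrt{v_j}\,p_{j+1}} < \infty.
$$
Thus the estimate is admissible although Eaton's random walk is transient. The $v_j$ can grow as fast as we like, so no moment condition beyond Assumption~\ref{asmp:finite} is necessary for admissibility either.
\label{ex:transient}
\end{example}

\begin{example}
Take $p_j = \exp(-(3/2)^j)$. Then $\hat\mu_1$ is inadmissible. The integral in~\eqref{eq:test} diverges, since $k^2b(k) = O(v_j)$ for $k \le v_{j+1}^{1/4}$. Now keep only the atoms with even $j$, or only those with odd $j$. In both cases,~\eqref{eq:Brjuno} fails after renumbering. So there are two measuring devices such that the WLS estimate is admissible for each, but inadmissible if the device is chosen by an observed coin toss.
\end{example}

Discreteness plays no role in these two examples. By Lemma~\ref{lemma:stable}, we can multiply $W$ by an independent factor with a smooth density supported in $[1, 2]$, and then mix with any Gamma distribution. This produces positive continuous densities, as in \cite{Sarantsev}. The conclusions of Example~\ref{ex:transient} also carry over to any $n$, because every distribution on $(0, \infty)$ is the law of $M_n$ for some $W$.

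\subsection{Convergence rates} Let $d = 1$ and $r = 0$, so that $\hat\mu_n$ has risk $1$. Write $\Gamma_n$ for the gain at sample size $n$. The convergence rate of $\hat\mu_n$ is $V_n^{-1/2}$.

\begin{theorem}
\textsc{(A)} If $n^{-1}\ln(1/V_n)$ is bounded above in probability, then $\Gamma_n(0) \to 0$.

\textsc{(B)} Let $\ln W$ have density $\frac\theta2(1 + |t|)^{-1-\theta}$ with $0 < \theta < 1$. Then $\varliminf_{n \to \infty}\Gamma_n(0) > 0$.
\label{thm:rates}
\end{theorem}

Part \textsc{(A)} covers all the rates in \cite{Sarantsev}. In part \textsc{(B)}, $\ln(1/V_n)$ has order $n^{1/\theta}$. So the factor $n^{-1}$ in \textsc{(A)} cannot be replaced by $n^{-1-\varepsilon}$.

\begin{proof}
\textsc{(A)} For $k \le l$ and $w > 0$, Lemma~\ref{lemma:ODE} and~\eqref{eq:int-b} give
$$
Y(0) \le \E\bigl[e^{-V/k^2}\bigr] + \frac lk\,\psi(l) \le \E\bigl[e^{-V/k^2}\bigr] + \frac lk\left(\frac w{l^2} + \PP(W > w)^n\right).
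$$
Take $k = e^{-Bn}$, $l = e^{2Bn}$, and $w$ with $\PP(W > w) \le e^{-4B}$. The last term is at most $(w + 1)e^{-Bn}$. The upper limit of the first term tends to zero as $B \to \infty$. Apply Theorem~\ref{thm:main}.

\textsc{(B)} Here constants depend only on $\theta$, and $n$ is large. If one of the $W_i$ lies in $[k^2, ek^2]$ and all the others exceed $enk^2$, then $V/k^2 \in [1/2, e]$. Hence, with $t = 2\ln k$,
\begin{equation}
\label{eq:b-lower}
b(k) \ge \mathrm{const}\cdot n\,(1 + |t|)^{-1-\theta}\,\PP(\ln W > t + 1 + \ln n)^n.
\end{equation}
Let $m = n^{1/\theta}$, $k_0 = e^{-2m}$ and $k_1 = e^{-m}$. On $[k_0, k_1]$, the probability in~\eqref{eq:b-lower} is at least $1 - 1/(2n)$. So $b \ge b_0 = c_1/m$ there, for a constant $c_1 \in (0, 1]$. Take the solution with $y(k_0) = c_1/2$. By~\eqref{eq:ODE}, the function $y/b_0 + \ln y + \ln k$ does not increase on $[k_0, k_1]$. Thus $y(k_1) \le e^{-m/2}$.

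For $k = k_1e^s$ with $s \ge 0$,~\eqref{eq:b-lower} gives $1/b(k) \le \mathrm{const}\cdot(6m + 4s)^{n+2}$. Therefore
$$
k_1\int_{k_1}^\infty\frac{\dd k}{k^2b(k)} \le \mathrm{const}\cdot(6m)^{n+2}(n + 2)! = e^{O(n\ln n)} \le e^{m/2}.
$$
By~\eqref{eq:test}, $Y(k_1) \ge y(k_1)$. Solutions are ordered, so $Y(0) \ge Y(k_0) \ge c_1/2$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Overview of the proof} In this section, $c$ and $C$ denote positive constants which depend only on $d$ and can change from line to line. For the lower bound, we fix $k_0 > 0$ and construct an estimate~\eqref{eq:delta} with
\begin{equation}
\label{eq:main-A}
2H(\mu) - Q(\mu) \ge c\,Y(k_0)\left(1 + |\mu|^2/k_0^2\right)^{-2},\quad \mu \in \R^d.
\end{equation}
By Lemma~\ref{lemma:risk}, $\Gamma(0) \ge \Gamma(k_0) \ge cY(k_0)$. Letting $k_0 \to 0$ covers radius zero.

For the upper bound, take any estimate~\eqref{eq:delta} with finite risk and $Q \le 2H$. For a function $f$, write $f_k(x) = k^{-d}f(x/k)$. Let
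$$
K(x) = (1 + |x|^2)^{-d},\qquad u(k) = \int H(\mu)K_k(\mu)\,\dd\mu.
$$
We show that
\begin{equation}
\label{eq:main-B}
u(k) \le C\,Y(k),\quad k > 0.
\end{equation}
Since $H \ge 0$, we have $\inf_{|\mu| \le k}(2H - Q) \le Cu(k)$. Since $H$ is bounded and continuous, $u(0+) = H(0)\int K$. So~\eqref{eq:main-B} gives $\Gamma \le CY$ on $[0, \infty)$.

Turning domination into a differential inequality is an idea of Hodges and Lehmann \cite{HL}. Our Cauchy--Schwarz step~\eqref{eq:dual} is in the tradition of \cite{Blyth, Stein59}, but we apply it to signed test functions with no low frequencies. In both halves of the proof, we use the inequality
\begin{equation}
\label{eq:Peetre}
1 + |x + z|^2 \le 2(1 + |x|^2)(1 + |z|^2).
\end{equation}

\subsection{Proof of~(\ref{eq:main-A})} We need a shrinkage field for which Gaussian smoothing can be undone.

\begin{lemma}
There are a bounded $C^1$ function $N$ and vector fields $G_\tau$, $\tau \ge 0$, such that $-C \le x\cdot\nabla N(x) \le 0$, and
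$$
N(x) \ge \frac c{(1 + |x|^2)^2},\qquad P_\tau G_\tau(x) = xN(x),\qquad |G_\tau(x)| \le \frac{Ce^{\tau/4}|x|}{(1 + |x|^2)^2}.
$$
\label{lemma:kernel}
\end{lemma}

\begin{proof}
Take a nonzero real radial Schwartz function $\chi$ whose Fourier transform is supported in $|\xi| \le 1/4$. Let $N^0(x) = \int_{|x|}^\infty t\chi(te_1)^2\,\dd t$, so that $\nabla N^0 = -x\chi^2$. Then $N^0$ is a nonnegative Schwartz function, $N^0(0) > 0$, and its Fourier transform is supported in $|\xi| \le 1/2$.

Define $G^0_\tau$ by multiplying the Fourier transform of $xN^0$ by $e^{\tau|\xi|^2/2}$. Then $P_\tau G^0_\tau = xN^0$, the field $G^0_\tau$ is real and odd, and each of its Schwartz seminorms is $O(e^{\tau/4})$. Hence $|G^0_\tau(x)| \le Ce^{\tau/4}|x|(1 + |x|^2)^{-3}$. Put
$$
N(x) = \int_1^\infty N^0(x/s)\,s^{-5}\,\dd s,\qquad G_\tau(x) = \int_1^\infty G^0_{\tau/s^2}(x/s)\,s^{-4}\,\dd s.
$$
Scaling gives $P_\tau G_\tau = xN$. The bound on $G_\tau$ follows from $\int_1^\infty s(s^2 + |x|^2)^{-3}\,\dd s = \frac14(1 + |x|^2)^{-2}$. For the lower bound on $N$, integrate only over $s \ge C(1 + |x|)$, where $N^0(x/s) \ge N^0(0)/2$. The other properties are inherited from $N^0$.
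\end{proof}

Let $a = 2Y/(Y + 2b)$. Then $0 \le a \le 2$, and by~\eqref{eq:ODE},
\begin{equation}
\label{eq:a}
ab \le Y,\qquad d\,ab + kY' = \frac{d\,Y^2b}{(Y + b)(Y + 2b)} \ge \frac{a^2b}4.
\end{equation}
For a small $\varepsilon > 0$, define the estimate~\eqref{eq:delta} by
$$
g_v(x) = \varepsilon\int_{k_0}^\infty a(k)\sqrt\tau\,e^{-\tau}\,G_\tau(x/k)\,\frac{\dd k}k,\qquad \tau = \frac v{k^2}.
$$
By Lemma~\ref{lemma:kernel}, $|g_v| \le C\varepsilon$, so the risk is finite. We compare both $H$ and $Q$ with
$$
I(\mu) = \int_{k_0}^\infty a^2b\,N(\mu/k)\,\frac{\dd k}k,
$$
which is finite by~\eqref{eq:int-b}.

The operator $P_v$ maps $G_\tau(x/k)$ to $(x/k)N(x/k)$. Take the divergence, multiply by $\sqrt v$, and integrate against $\nu$. This gives
$$
H(\mu) = \varepsilon\int_{k_0}^\infty ab\left[d\,N(\mu/k) - k\frac{\partial}{\partial k}N(\mu/k)\right]\frac{\dd k}k.
$$
The derivative in the bracket is nonnegative. In that term, replace $ab$ by $Y$ and integrate by parts. The boundary term at infinity vanishes because $Y$ is decaying. By~\eqref{eq:a},
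\begin{equation}
\label{eq:H-lower}
H(\mu) \ge \varepsilon Y(k_0)N(\mu/k_0) + \frac\varepsilon4I(\mu).
\end{equation}

Next, use the bound on $G_\tau$, the Cauchy--Schwarz inequality, and $\int_0^\infty s(1 + s^2)^{-2}\,\dd s = 1/2$:
$$
|g_v(x)|^2 \le C\varepsilon^2\int_{k_0}^\infty a^2\,\tau e^{-3\tau/2}\left(1 + |x|^2/k^2\right)^{-2}\frac{\dd k}k.
$$
By~\eqref{eq:Peetre} and the lower bound on $N$,
$$
\E\left(1 + |\mu/k + \sqrt\tau Z|^2\right)^{-2} \le C(1 + \tau)^2N(\mu/k) \le Ce^{\tau/2}N(\mu/k).
$$
Therefore $Q(\mu) \le C\varepsilon^2I(\mu)$. Choose $\varepsilon = 1/(2C)$ and combine with~\eqref{eq:H-lower}. We get $2H - Q \ge 2\varepsilon Y(k_0)N(\mu/k_0)$, which proves~\eqref{eq:main-A}.

\subsection{Proof of~(\ref{eq:main-B})} We may assume that $H$ is not identically zero. Then $u$ is positive and continuously differentiable. We first show that $u$ obeys weak forms of the two relations in~\eqref{eq:two}.

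\begin{lemma}
We have $u(\infty) = 0$. There are $c_0 \in (0, 1]$ and $C_0 \ge 1$, depending only on $d$, such that
\begin{align}
\label{eq:u-diff}
\frac{ku'(k)}{u(k)} &\ge -d + c_0\,\frac{u(k)}{u(k) + b(k)},\\
\label{eq:u-int}
u(k) &\le C_0\left[u(l) + \int_k^lb(s)\,\frac{\dd s}s\right],\quad k \le l.
\end{align}
\label{lemma:u}
\end{lemma}

\begin{proof}
{\it Step 1: General bounds.} For integrable $f$ and nonzero integrable $q \ge 0$, let
$$
J_v(f, q) = v\int\frac{|\nabla P_vf|^2}{P_vq}\,\dd x.
$$
Note that $J_v(f_k, q_k) = J_{v/k^2}(f, q)$. Since $Q$ is bounded, Fubini's theorem gives
$$
\int Hf = -\iint\sqrt v\,g_v\cdot\nabla P_vf\,\dd x\,\nu(\dd v),\qquad \int Qq = \iint|g_v|^2\,P_vq\,\dd x\,\nu(\dd v).
$$
By the Cauchy--Schwarz inequality and $Q \le 2H$,
\begin{equation}
\label{eq:dual}
\left(\int Hf\right)^2 \le 2\int Hq\cdot\int J_v(f, q)\,\nu(\dd v).
\end{equation}
For bounded smooth $f$ with bounded gradient,
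$$
\sqrt v\,\nabla P_vf(x) = \E[Zf(x + \sqrt vZ)] = \sqrt v\,\E[\nabla f(x + \sqrt vZ)].
$$
Let $q > 0$. Apply the Cauchy--Schwarz inequality to each expectation, and integrate in $x$:
\begin{equation}
\label{eq:J-easy}
J_v(f, q) \le \min\left(d\int\frac{f^2}q,\ v\int\frac{|\nabla f|^2}q\right).
\end{equation}
Take $f = q = K_k$, and use $|\nabla K| \le CK$. We get $u(k) \le C\int\min(1, v/k^2)\,\nu(\dd v)$, so $u(\infty) = 0$.

Let $L(x) = -x\cdot\nabla K(x) = 2d\,|x|^2(1 + |x|^2)^{-d-1}$. From~\eqref{eq:Peetre}, the symmetry of $Z$, and $|x + z|^2 + |x - z|^2 \ge 2|x|^2$, we obtain
\begin{equation}
\label{eq:heat}
P_\tau K \ge c(1 + \tau)^{-d-1}K,\qquad P_\tau L \ge c(1 + \tau)^{-d-1}L.
\end{equation}
We also need a Fourier bound. Let $F$ be smooth, bounded together with each of its derivatives, and zero for $|\xi| \le 2$. Then each Schwartz seminorm of $e^{-\tau|\xi|^2/2}F(\xi)$, and hence of its inverse Fourier transform, is $O(e^{-\tau})$ for $\tau \ge 1$. Indeed, differentiation produces only polynomial factors in $\tau$ and $\xi$, while $\tau|\xi|^2/2 \ge 3\tau/2 + |\xi|^2/8$ on the support of $F$. If $F$ is a Schwartz function, the bound holds for all $\tau \ge 0$.

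{\it Step 2: Proof of~\eqref{eq:u-diff}.} Differentiating $k^du(k)$, we find $ku' + d\,u = D$, where $D = \int HL_k$. Fix a real even Schwartz function $\Psi$ with $\Psi(0) = 1$, whose Fourier transform vanishes for $|\xi| \le 2$. The function $K - \Psi$ is $O(|x|^2)$ at zero and $O(K)$ at infinity. So $|K - \Psi| \le CL$, and
$$
u(k) \le CD + \int H\Psi_k.
$$
Since $P_\tau\Psi$ is even, the Fourier bound gives $|\nabla P_\tau\Psi(x)| \le Ce^{-\tau}|x|(1 + |x|^2)^{-d-1}$. By~\eqref{eq:heat},
$$
J_\tau(\Psi, L) \le C\tau(1 + \tau)^{d+1}e^{-2\tau} \le C\tau e^{-\tau}.
$$
Hence $\int J_v(\Psi_k, L_k)\,\nu(\dd v) \le Cb(k)$. Now~\eqref{eq:dual} yields $u \le C(D + \sqrt{Db})$. It follows that $D \ge c\min(u, u^2/b) \ge cu^2/(u + b)$, which is~\eqref{eq:u-diff}.

{\it Step 3: Proof of~\eqref{eq:u-int}.} If $l \le 2k$, then $u(k) \le 2^du(l)$, since $k^du(k)$ increases. Let $l > 2k$. We have
\begin{equation}
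\label{eq:conv}
K_k * K_l \le CK_l.
\end{equation}
To check this, scale to $l = 1$. For $|x| \le 1$, the convolution is at most $\int K$. For $|x| > 1$, use $K(x - z) \le CK(x)$ when $|z| \le |x|/2$, and $K_k(z) \le CK(x)$ otherwise.

Fix a real Schwartz function $\kappa$ whose Fourier transform equals $1$ for $|\xi| \le 2$. Put $f = K_k - K_k * \kappa_l$ and $q = K_k + K_l$. We claim that
\begin{equation}
\label{eq:J-hard}
J_v(f, q) \le C\min(1, v/k^2)\,e^{-v/l^2} \le C\bigl(e^{-v/l^2} - e^{-v/k^2}\bigr).
\end{equation}
The second inequality holds since $l > 2k$. For the first, scale to $l = 1$. By~\eqref{eq:conv}, $|f| \le Cq$ and $|\nabla f| \le Cq/k$. So~\eqref{eq:J-easy} settles the case $v \le 1$. For $v \ge 1$, write
$$
\nabla P_vf = K_k * \nabla(\phi_v - \phi_v * \kappa).
$$
The Fourier bound with $F = 1 - \hat\kappa$, together with~\eqref{eq:conv}, gives $|\nabla P_vf| \le Ce^{-v}K$. By~\eqref{eq:heat}, $J_v(f, q) \le Cv(1 + v)^{d+1}e^{-2v} \le Ce^{-v}$. This proves~\eqref{eq:J-hard}.

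Denote the integral in~\eqref{eq:u-int} by $\beta$. From~\eqref{eq:int-b},~\eqref{eq:dual},~\eqref{eq:conv} and~\eqref{eq:J-hard},
$$
u(k) = \int Hf + \int H\,(K_k * \kappa_l) \le C\sqrt{(u(k) + u(l))\,\beta} + Cu(l).
$$
The first term on the right is at most $\frac12(u(k) + u(l)) + C\beta$. This gives~\eqref{eq:u-int}.
\end{proof}

The constants in Lemma~\ref{lemma:u} do not match those in~\eqref{eq:ODE}, so we cannot compare $u$ with a solution directly. Each use of~\eqref{eq:u-int} loses a constant factor. The last step shows that~\eqref{eq:u-diff} always recovers it. Define
$$
\lambda_0 = 4d/c_0,\qquad \lambda_1 = \lambda_0(2C_0)^{8/c_0},\qquad A = 2C_0(1 + \lambda_1).
$$
Fix $k_0 > 0$, and let $y$ solve~\eqref{eq:ODE} with $y(k_0) = u(k_0)/A$. It is enough to show that $y$ is decaying, for then $u(k_0) \le AY(k_0)$.

Suppose it is not. Regard all functions as functions of $t = \ln k$, with a dot for the derivative. The ratios $\rho = u/y$ and $\lambda = b/y$ both tend to zero as $t \to \infty$. Let $t_0$ be the last time at which $\rho = A$. By~\eqref{eq:ODE} and~\eqref{eq:u-diff},
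\begin{equation}
\label{eq:rho}
\frac{\dot\rho}\rho \ge \frac{c_0\rho}{\rho + \lambda} - \frac d{1 + \lambda} \ge \frac{c_0}4\min(1, \rho/\lambda)\quad\mbox{whenever}\quad \rho, \lambda \ge \lambda_0.
\end{equation}
Here we used $\rho/(\rho + \lambda) \ge \frac12\min(1, \rho/\lambda)$ and $1/\lambda \le \lambda_0^{-1}\min(1, \rho/\lambda)$.

Let $t_1 = \inf\{t \ge t_0 : \lambda(t) \ge \lambda_1\}$. On $[t_0, t_1)$ we have $b = -(1 + \lambda)\dot y/d \le -(1 + \lambda_1)\dot y$. Therefore
$$
\int_{t_0}^{t_1}b\,\dd t \le (1 + \lambda_1)\,y(t_0) = \frac{u(t_0)}{2C_0}.
$$
By~\eqref{eq:u-int}, $u(t) \ge u(t_0)/(2C_0)$ for all finite $t \in [t_0, t_1]$. Since $u(\infty) = 0$, the time $t_1$ is finite. Since $y$ decreases, $\rho(t_1) \ge A/(2C_0) > \lambda_1$.

Let $t_2$ be the first time after $t_1$ at which $\lambda = \lambda_0$. By~\eqref{eq:rho}, $\rho$ increases on $[t_1, t_2]$. Because $k^2b$ increases and $y$ decreases, we have $\lambda(t) \le \lambda_0e^{2(t_2 - t)}$ for $t \le t_2$. Put $T = \frac12\ln(\lambda_1/\lambda_0)$. Then $t_2 - T \ge t_1$, and $\lambda \le \lambda_1 \le \rho$ on $[t_2 - T, t_2]$. Integrate~\eqref{eq:rho} over this interval:
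$$
\rho(t_2) \ge \frac A{2C_0}\,e^{c_0T/4} = A.
$$
But $t_2 > t_0$, and $\rho < A$ after $t_0$. This contradiction proves~\eqref{eq:main-B}, and with it Theorem~\ref{thm:main}. \qed

\end{document}
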